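\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\begin{document}

\begin{frontmatter}

\title{Feasible barrier smoothing methods for robust compliance minimization with cube-root and mesh-independent complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convergence bound of the feasible smoothing accelerated gradient method for robust compliance minimization blows up as the lower bound on the design variables tends to zero. We give two methods whose bounds involve neither this lower bound nor the entries of the stiffness matrices. For $m$ nonnegative variables in a compact convex set and an $n$-dimensional ellipsoid of loads, the first reaches relative error $\eps$ with $\tO((nm/\eps)^{1/3}+n/\eps)$ structural analyses, all at feasible designs. Given estimates of leverage scores, $m$ can be replaced by the number $d$ of degrees of freedom. For $\ell_\infty$ regression with $\eps\ge d^{-1/2}$, this reduces the number of linear solves of randomized methods from $\tO(d^{1/3}\eps^{-2/3})$ to $\tO(d^{1/3}\eps^{-1/3})$. The second method minimizes a weighted sum of compliances at the mesh-independent rate $O(\omega k^{-2}\log k)$, where $\omega$ bounds the ratio of a feasible design to a reference design, and $O(n^2\log(1/\eps))$ runs of it solve the robust problem. For one load and up to order $\sqrt m$ analyses, the bounds in $m$ and $\omega$ are optimal up to logarithmic factors among deterministic methods that see arbitrary positive semidefinite element matrices only through analyses.
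\end{abstract}

\end{frontmatter}

\section{Introduction}

First-order methods for robust compliance minimization \cite{bn97} spend most of their time on structural analyses, that is, on linear systems with the stiffness matrix. Nishioka and Kanno \cite{nk23} gave a smoothing accelerated method that analyzes only feasible designs and converges at the rate $O(k^{-1}\log k)$. As they point out, its constants can be very large. These constants diverge as the lower bound $x_{\min}$ on the cross-sectional areas tends to zero, which is the case of interest in topology optimization. This leaves open how many analyses the problem really needs.

Data-independent bounds are best understood for one load and a volume constraint, where the problem is equivalent to $\ell_1$ minimization and its dual, $\ell_\infty$ regression. With $m$ bars and $d$ degrees of freedom, smoothing in relative scale takes $\tO(\sqrt d/\eps)$ gradient steps \cite{nesterov08}, and interior-point methods take $\tO(\sqrt d)$ linear solves \cite{ls14}. Width reduction \cite{ckmst11,cmmp13} brought the dependence on the size down to $m^{1/3}$. The count was then improved to $\tO(m^{1/3}\eps^{-2/3}+\eps^{-2})$ \cite{ev19}, to $\tO(m^{1/3}\eps^{-2/3})$ \cite{carmon20}, and to $\tO(d^{1/3}\eps^{-2/3})$ \cite{jls22}. The last is the best bound of this type that we know; see \cite{mp26} for a recent comparison and an extension to blocks. For general box-constrained eigenvalue problems, area convexity gives a rate of order $k^{-1}$ with matrix exponentials \cite{jt23}.

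In this paper, we smooth the problem with a logarithmic term in the design variables and obtain three results. We count analyses only, and assume that convex subproblems which involve no further solve with the stiffness matrix are solved exactly.
\begin{enumerate}
\item On any compact convex set of nonnegative designs, $\tO((nm/\eps)^{1/3}+n/\eps)$ analyses at feasible designs suffice for an $n$-dimensional ellipsoid of loads. With estimates of leverage scores, $d$ replaces $m$ (Theorem \ref{t_main}). For regression, this improves on both \cite{jls22} and \cite{ls14} in the range $d^{-1/2}\ll\eps\ll1$ (Corollary \ref{c_reg}).
\item If all feasible designs are at most $\omega$ times a feasible reference design, a weighted sum of compliances can be minimized with relative error $O(\omega k^{-2}\log k)$ after $k$ analyses, even when $x_{\min}=0$ (Theorem \ref{t_acc}). The robust problem takes $O(n^2\log(1/\eps))$ such runs (Corollary \ref{c_rob}).
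\item For one load and $k+1\le\sqrt m/16$, every deterministic method that learns general positive semidefinite element matrices only from $k$ analyses has worst-case relative error $\Omega(\min\{m/k^3,\omega/k^2\})$ (Theorem \ref{t_low}).
\end{enumerate}

Several ingredients are borrowed. Monotone reweighting, the energy increment, and the removal of steps with a large increment come from \cite{ckmst11,ev19}. The separable model is a reciprocal approximation in the style of \cite{svanberg87,skl09}. Acceleration through a guess of the next step is as in \cite{wa18}, and paying for a growing metric with a logarithmic barrier is an idea from online learning \cite{alns17}. The new point is that an element which has stayed thin has accumulated a margin, set by the barrier, and this margin absorbs a later sudden strain.

Our notation is as follows. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. The symbols $\ang{\cdot,\cdot}$ and $\|\cdot\|$ denote the Euclidean or Frobenius inner product and norm. We put $\Delta=\{W\in\R^{n\times n}:W\succeq0,\ \mathrm{tr}\,W=1\}$, and $\mathbf 1_j$ is the $j$th unit vector. Inequalities between vectors are componentwise. The symbol $\tO$ hides powers of $\log(m\omega/\eps)$.

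\section{Problem setting}

We consider the problem
\begin{equation}
\underset{x\in S,\ x>0}{\mathrm{Minimize}}\ \ f(x)=\lambda_1(A(x)),\qquad
A(x)=Q^\tp K(x)^{-1}Q,\quad K(x)=\sum_{j=1}^m x_jK_j,
\label{p}
\end{equation}
and write $f^*$ for its infimum.

\begin{asm}\label{asm}
\begin{enumerate}
\item[]
\item $S\subset\R^m_{\ge0}$ is compact and convex. We are given $\bar x\in S$ with $\bar x>0$, and $\omega\ge1$ such that $x\le\omega\bar x$ for all $x\in S$.
\item $K_j=B_j^\tp B_j\ne0$ with $B_j\in\R^{p\times d}$, and $K(\bar x)\succ0$.
\item $Q\in\R^{d\times n}$ has rank $n$.
\end{enumerate}
\end{asm}

If $S$ contains a positive point, we can always have $\omega\le m$, by taking for $\bar x$ the mean of $m$ points that maximize the individual coordinates. Since $f$ is nonincreasing and homogeneous of degree $-1$, we have $f(\bar x)/\omega\le f^*\le f(\bar x)$. A positive $x\in S$ is \emph{$\eps$-optimal} if $f(x)\le(1+\eps)f^*$. Throughout, $0<\eps\le1/2$.

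An \emph{analysis} at $y>0$ is a factorization of $K(y)$ followed by solves with it. With $n$ right-hand sides it gives
\[
\Sigma(y)=A(y)^{-1},\qquad U(y)=K(y)^{-1}Q\Sigma(y),\qquad G_j(y)=U(y)^\tp K_jU(y).
\]
These satisfy $Q^\tp U(y)=I$, $\Sigma(y)=\sum_jy_jG_j(y)$, and $1/f(y)=\lambda_n(\Sigma(y))$. Scaling $y$ does not change $U$ or $G_j$.

\begin{lmm}\label{l_basic}
Let $x,y>0$.
\begin{enumerate}
\item If $v\ge0$, $c>0$, and $K(c)\preceq K(y)$, then
\[
\Sigma(y+v)\succeq\sum_j\Big(y_j+\frac{c_jv_j}{c_j+v_j}\Big)G_j(y).
\]
\item For $W\succeq0$, let $\pi_j(W)=x_j\|B_jK(x)^{-1}QW^{1/2}\|^2$. Then $\sum_j\pi_j(W)=\ang{W,A(x)}$. If $W\in\Delta$, then $\pi_j(W)\le\pi_j(I)$ and
\[
\sum_j\sqrt{x_j\pi_j(W)\ang{W,G_j(y)}}\ge1.
\]
\end{enumerate}
\end{lmm}
\begin{proof}
Put $U=U(y)$ and $U'=U(y+v)$. We have $U^\tp K(y)(U'-U)=\Sigma(y)Q^\tp(U'-U)=0$, and thus
\[
\Sigma(y+v)=U'^\tp K(y+v)U'\succeq\Sigma(y)+(U'-U)^\tp K(c)(U'-U)+U'^\tp K(v)U'.
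\]
The first claim follows by applying $c_j\|a'-a\|^2+v_j\|a'\|^2\ge\frac{c_jv_j}{c_j+v_j}\|a\|^2$ to each element. In the second claim, only the last inequality needs proof. It follows by applying the Cauchy--Schwarz inequality to each term of
\[
\sum_jx_j\ang{B_jK(x)^{-1}QW^{1/2},B_jUW^{1/2}}=\mathrm{tr}(WQ^\tp U)=1.\qedhere
\]
\end{proof}

\section{Motivating examples}

In the truss problem of \cite{nk23}, $x_j$ and $l_j$ are the area and the length of a bar, and $S=\{x:l^\tp x\le V_0,\ x_j\ge x_{\min}\}$. For any $0\le x_{\min}<V_0/\sum_il_i$, Assumption \ref{asm}(1) holds with
\[
\bar x_j=x_{\min}+\frac{V_0-x_{\min}\sum_il_i}{ml_j},\qquad\omega=m.
\]
By contrast, already for one bar with $A(x)=1/x$, the two smoothness constants in \cite[Proposition 1]{nk23} are $x_{\min}^{-4}$ and $2x_{\min}^{-3}$.

In the design of a sheet of variable thickness, $l_j$ is the area of a finite element. The constraints are $x_{\min}\le x_j\le x_{\max}$ and $l^\tp x\le\theta x_{\max}\sum_jl_j$, where $\theta\in(0,1]$ is the volume fraction and $0\le x_{\min}\le\theta x_{\max}$. We can take $\bar x_j=\theta x_{\max}$ and $\omega=1/\theta$ on every mesh.

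Finally, let $n=1$ and $S=\{x\ge0:\sum_jx_j\le1\}$, with $\bar x_j=1/m$ and $\omega=m$. This case is tied to the pair of problems
\begin{equation}
\min_u\Big\{\max_j\|B_ju\|:Q^\tp u=1\Big\},\qquad
\min_q\Big\{\sum_j\|q_j\|:\sum_jB_j^\tp q_j=Q\Big\}.
\label{reg}
\end{equation}
For feasible $u$ and $q$, the product of the two objectives is at least $\sum_j\ang{q_j,B_ju}=1$. A positive $x\in S$ gives the feasible point $q_j=x_jB_jK(x)^{-1}Q$, for which $\sum_j\|q_j\|\le\sqrt{f(x)}$. The first problem is the regression problem $\min_w\|Cw-b\|_\infty$ when the $B_j$ are the rows of $(C,-b)$ and $Q=\mathbf 1_d$.

\section{Proposed method}

The method only adds material. It keeps an unnormalized design $y$, and uses a barrier $\Psi$ with gradient $\psi=\nabla\Psi$, a number $\nu$, a vector $\ell$, and a set $C(y)$. There are two options.
\begin{itemize}
\item[(a)] $\Psi(y)=\sum_j\log y_j$, $\nu=m$, $\ell=\psi(y)$, and $C(y)=\{y\}$.
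\item[(b)] $\Psi(y)=\log\det K(y)$, $\nu=d$, $\ell$ is any vector with $\psi(y)\le\ell\le2\psi(y)$, and $C(y)=\{(y+w)/2:w\ge0,\ \ell^\tp w\le1\}$.
\end{itemize}
In option (b), $y_j\psi_j(y)=y_j\mathrm{tr}(K_jK(y)^{-1})$ is the leverage score of element $j$. A valid $\ell$ is obtained from $d$ more right-hand sides. It is also obtained, with probability at least $1-\delta$, from $O(\log(m/\delta))$ random ones, by the random projection of \cite{ss11}.

In both options, $\psi_j$ is positive and nonincreasing in every variable, and $K_j\preceq\psi_j(y)K(y)$. Hence every $c\in C(y)$ satisfies $c\ge y/2$ and $K(c)\preceq K(y)$. For each $j$, some $c'\in C(y)$ has $c'_j\ge1/(4\psi_j(y))$. Moreover,
\begin{equation}
\sum_jy_j\psi_j(y)\log\frac{y'_j}{y_j}\le\Psi(y')-\Psi(y)\le\nu\log\max_j\frac{y'_j}{y_j}.
\label{psi}
\end{equation}
The first inequality holds because $\Psi$ is convex in the variables $\log y_j$; in option (b), $\det K(y)$ is a polynomial with nonnegative coefficients by the Cauchy--Binet formula. The second follows from monotonicity and $\Psi(ty)=\Psi(y)+\nu\log t$.

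Algorithm \ref{a_mono} tests a target value $\tau$. Its subproblem is a concave maximization, and the maximum is attained since the objective tends to $-\infty$ with $t$. By convexity $y^k\in T_kS$, so every $x^k$ is positive and feasible.

\begin{algorithm}[ht]
\caption{Monotone barrier method with feasible designs}
\label{a_mono}
\begin{algorithmic}[1]
\Statex \textbf{input:} $\tau>0$, $\eps$, $y^0=\bar x$, $T_0=1$
\For{$k=0,1,2,\dots$}
\State Analyze $x^k=y^k/T_k$. If $f(x^k)\le\tau/(1-\eps)$, stop and return $x^k$.
\State With $y=y^k$, choose $t\ge0$, $v\in tS$, and $c\in C(y)$ to maximize
\[
\tau\lambda_n\Big(\sum_j\Big(y_j+\frac{c_jv_j}{c_j+v_j}\Big)G_j(y)\Big)-t+\frac1{2\nu}\sum_jy_j\ell_j\log\Big(1+\frac{v_j}{y_j}\Big).
\]
\State $y^{k+1}=y^k+v$, $T_{k+1}=T_k+t$.
\EndFor
\end{algorithmic}
\end{algorithm}

For the last example of Section 3, option (a) is the reweighting rule
\[
y_j^{k+1}=\max\Big\{y_j^k,\ \frac1{4m}+\sqrt{\frac1{16m^2}+\tau(y_j^k)^2G_j(y^k)}\Big\}.
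\]

Replacing $Q$ by $Q/\sqrt\tau$, we assume $\tau=1$ in the next two lemmas. We put $\delta_j^k=y_j^{k+1}/y_j^k-1$ and $J_k=\{j:\delta_j^k>1\}$, and we say that element $j$ \emph{jumps} at step $k$ if $j\in J_k$. The Lyapunov function is
\[
\mathcal E_k=T_k-\frac1{f(y^k)}-\frac{\Psi(y^k)-\Psi(\bar x)}\nu .
\]

\begin{lmm}\label{l_step}
For every step $k$ there are $W_k\in\Delta$, $D_k\ge0$, and $\hat e^k\ge0$ such that, with $e_j^k=\ang{W_k,G_j(y^k)}^{1/2}$,
\begin{gather}
\mathcal E_{k+1}\le\mathcal E_k-D_k,\label{lyap}\\
\sum_jx_j(\hat e_j^k)^2+\frac1{4\nu}\sum_{j\notin J_k}x_j\psi_j(y^k)\le1\quad\text{for all }x\in S,\label{price}\\
0\le e_j^k-\hat e_j^k\le\min\Big\{2\delta_j^k\hat e_j^k,\ 2\sqrt{D_k\psi_j(y^k)}\Big\}\quad\text{for all }j.\label{gap}
\end{gather}
\end{lmm}
\begin{proof}
We drop the index $k$. Since $\lambda_n(X)=\min_{W\in\Delta}\ang{W,X}$, there is $W\in\Delta$ that attains this minimum at the solution $(t,v,c)$, and such that $(t,v,c)$ also maximizes the smooth objective obtained by replacing $\lambda_n(X)$ with $\ang{W,X}$. Define
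\[
\hat e_j=\frac{c_je_j}{c_j+v_j},\qquad D=\sum_jc_j(e_j-\hat e_j)^2.
\]
The partial derivatives of the smooth objective with respect to $v_j$ and $c_j$ are
\[
g_j=\hat e_j^2+\frac{\ell_j}{2\nu(1+\delta_j)}\qquad\text{and}\qquad(e_j-\hat e_j)^2.
\]
The pairs $(t,v)$ form a convex cone. Thus optimality gives $g^\tp x\le1$ for all $x\in S$, and $g^\tp v=t$. The former implies \eqref{price}.

Optimality in $c$ gives $\sum_jc'_j(e_j-\hat e_j)^2\le D$ for all $c'\in C(y)$, and hence $(e_j-\hat e_j)^2\le4D\psi_j(y)$. We also have $e_j-\hat e_j=\hat e_jv_j/c_j\le2\delta_j\hat e_j$. This proves \eqref{gap}.

Lastly, we obtain
\begin{align*}
\frac1{f(y+v)}&\ge\ang{W,\Sigma(y)}+\sum_j\frac{c_jv_j}{c_j+v_j}e_j^2\\
&\ge\frac1{f(y)}+\sum_jv_j\hat e_j^2+D\\
&\ge\frac1{f(y)}+t+D-\frac1\nu\sum_jy_j\psi_j(y)\frac{\delta_j}{1+\delta_j}.
\end{align*}
The first relation follows by Lemma \ref{l_basic}(1) and the choice of $W$. The second uses the identity $c_jv_je_j^2/(c_j+v_j)=v_j\hat e_j^2+c_j(e_j-\hat e_j)^2$. The third uses $g^\tp v=t$ and $\ell\le2\psi(y)$. Now $\delta_j/(1+\delta_j)\le\log(1+\delta_j)$ and \eqref{psi} give \eqref{lyap}.
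\end{proof}

We fix the following parameters, noting that $\Lambda\ge5$:
\[
\Lambda=\Big\lceil3\log\frac{2\omega}\eps\Big\rceil,\qquad
M=\Big\lceil\frac{6n\Lambda^2}\eps+8\Lambda\Big(\frac{n\nu}\eps\Big)^{1/3}\Big\rceil,\qquad N=\Lambda+2M.
\]

\begin{lmm}\label{l_avg}
Suppose that Algorithm \ref{a_mono} does not stop at any $k\le N$. Then there are steps $k_1<\dots<k_M$ such that
\begin{equation}
\frac2{M(M+1)}\sum_{i=1}^Mi\sum_j\Big(2\sqrt{x_j\pi_{ij}}\,e_j^{k_i}-\pi_{ij}\Big)\le1+\eps
\label{avg}
\end{equation}
for all $x\in S$ and all numbers $0\le\pi_{ij}\le\bar\pi_j$ with $\sum_j\bar\pi_j\le n$.
\end{lmm}
\begin{proof}
First, we bound the total growth. We have $1/f(y^N)<(1-\eps)T_N$, $y^N\le\omega T_N\bar x$, and $\mathcal E_0\le1$. Thus \eqref{psi} and \eqref{lyap} give
\[
\eps T_N+\sum_{k<N}D_k\le X,\qquad X:=1+\log(\omega T_N).
\]
Since $\log(\eps T_N/2)\le\eps T_N/2-1\le X/2-1$, we get $X\le2\log(2\omega/\eps)$. Consequently,
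\begin{equation}
\sum_{k<N}D_k\le\Lambda,\qquad\sum_{k<N}\log_2(1+\delta_j^k)\le\Lambda\quad\text{for all }j.
\label{budget}
\end{equation}
In particular, each element jumps fewer than $\Lambda$ times, so it fails to jump at some step $k<\Lambda$. Summing \eqref{price} over $k<\Lambda$ and using the monotonicity of $\psi_j$, we obtain
\begin{equation}
\sum_jx_j\psi_j(y^\Lambda)\le4\nu\Lambda.
\label{init}
\end{equation}
By \eqref{budget}, we can choose $\Lambda\le k_1<\dots<k_M<N$ with $D_{k_i}\le\Lambda/M$.

Next, we bound the $i$th term of \eqref{avg}, dropping the index $k_i$. If $j\notin J$, then $\delta_j\le\log_2(1+\delta_j)$, and the first bound in \eqref{gap} gives
\[
2\sqrt{x_j\pi_{ij}}\,e_j\le x_j\hat e_j^2+\pi_{ij}(1+2\delta_j)^2\le x_j\hat e_j^2+\pi_{ij}+8\bar\pi_j\log_2(1+\delta_j).
\]
If $j\in J$, then $1\le\log_2(1+\delta_j)$, and the second bound in \eqref{gap} gives
\begin{align*}
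2\sqrt{x_j\pi_{ij}}\,e_j&\le x_j\hat e_j^2+\pi_{ij}+4\sqrt{x_j\psi_j\bar\pi_jD}\\
&\le x_j\hat e_j^2+\pi_{ij}+\frac{i\,x_j\psi_j}{16\nu\Lambda}+\frac{64\nu\Lambda^2}{Mi}\,\bar\pi_j\log_2(1+\delta_j).
\end{align*}
Put $\chi_{ij}=i/(4\Lambda)$ if $j\in J_{k_i}$, and $\chi_{ij}=-1$ otherwise. We sum over $j$ using \eqref{price}, multiply by $i$, and sum over $i$ using \eqref{budget}. The double sum in \eqref{avg} is then at most
\begin{equation}
\frac{M(M+1)}2+\frac1{4\nu}\sum_jx_j\sum_ii\chi_{ij}\psi_j(y^{k_i})+n\Lambda\Big(8M+\frac{64\nu\Lambda^2}M\Big).
\label{three}
\end{equation}

In the middle term, the steps without a jump pay for the jumps. Since element $j$ jumps fewer than $\Lambda$ times, for every $H\le M$ we have
\[
\sum_{i\le H}i\chi_{ij}\le\frac{H^2}4-\Big(\frac{H^2}2-\Lambda H\Big)\le\Lambda^2.
\]
The numbers $\psi_j(y^{k_i})$ are positive and nonincreasing in $i$. Summation by parts therefore gives $\sum_ii\chi_{ij}\psi_j(y^{k_i})\le\Lambda^2\psi_j(y^\Lambda)$. By \eqref{init}, the middle term of \eqref{three} is at most $\Lambda^3$. Hence the left-hand side of \eqref{avg} is at most
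\[
1+\frac{2\Lambda^3}{M^2}+\frac{16n\Lambda}M+\frac{128n\nu\Lambda^3}{M^3}\le1+(0.01+0.54+0.25)\eps.\qedhere
\]
\end{proof}

\begin{thm}\label{t_main}
Under Assumption \ref{asm}, if Algorithm \ref{a_mono} does not stop at any $k\le N$, then $f^*\ge(1-\eps)\tau$. With bisection on $\tau$, it finds an $\eps$-optimal solution of \eqref{p} using
\[
\tO\Big(\Big(\frac{n\nu}\eps\Big)^{1/3}+\frac n\eps\Big)
\]
analyses, all at feasible designs. Here $\nu=m$ in option (a) and $\nu=d$ in option (b).
\end{thm}
\begin{proof}
Let $\tau=1$, and take any positive $x\in S$ with $f(x)\le1$. We apply Lemma \ref{l_avg} with $\pi_{ij}=\pi_j(W_{k_i})$ and $\bar\pi_j=\pi_j(I)$ from Lemma \ref{l_basic}(2). This is allowed because $\sum_j\bar\pi_j=\mathrm{tr}\,A(x)\le n$. By Lemma \ref{l_basic}(2), each inner sum in \eqref{avg} is at least $2-f(x)$. Hence $f(x)\ge1-\eps$, which proves the first claim.

For the bisection, keep a lower bound $f_-$ on $f^*$ and an attained upper bound $f_+$, starting from $f(\bar x)/\omega$ and $f(\bar x)$. A run with $\tau=\sqrt{f_-f_+}$ gives either $f_+\le\tau/(1-\eps)$ or $f_-\ge(1-\eps)\tau$. So the new value of $\log(f_+/f_-)$ is at most half the old one plus $2\eps$. After $O(\Lambda)$ runs it is at most $5\eps$. It remains to replace $\eps$ by $\eps/10$.
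\end{proof}

\begin{crl}\label{c_reg}
If $\sum_jB_j^\tp B_j\succ0$ and $Q\in\R^d\setminus\{0\}$, both problems in \eqref{reg} can be solved within a factor $1+\eps$ using $\tO((m/\eps)^{1/3}+1/\eps)$ linear systems with matrices $\sum_jx_jB_j^\tp B_j$, deterministically. With high probability, $\tO((d/\eps)^{1/3}+1/\eps)$ such systems suffice.
\end{crl}
\begin{proof}
We discard zero blocks $B_j$ and run the bisection. As seen in Section 3, it holds a feasible $q$ with $(\sum_j\|q_j\|)^2\le f_+$. It suffices to hold also a feasible $u$ with $\max_j\|B_ju\|^2\le1/f_-$. Initially $u=U(\bar x)$ works, since $\sum_j\|B_ju\|^2=m/f(\bar x)$. After a run that does not stop, take
\[
u=\frac2{M(M+1)}\sum_ii\,U(y^{k_i}).
\]
For each $j$, we use \eqref{avg} with $x=\bar\pi=\pi_{i\cdot}=\mathbf 1_j$. It gives $\sqrt\tau\,\|B_ju\|\le1+\eps/2\le(1-\eps)^{-1/2}$, as required.
\end{proof}

\section{Mesh-independent acceleration}

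When $\omega$ is much smaller than $m$, a bound free of $m$ and $d$ is preferable. We first fix $W\in\Delta$ and minimize the weighted compliance $f_W(x)=\ang{W,A(x)}$, whose infimum over positive $x\in S$ is denoted by $f_W^*$.

A \emph{field} $e=(e_1,\dots,e_m)$ has one block $e_j\in\R^{p\times n}$ for each element. Vectors in $\R^m$ multiply and divide fields blockwise, and $\|e\|_y^2=\sum_jy_j\|e_j\|^2$. Define the affine space of strain fields and the stiffness by
\[
\mathcal V=\{(B_jU)_j:U\in\R^{d\times n},\ \ang{QW^{1/2},U}=1\},\qquad s(y)=\min_{e\in\mathcal V}\|e\|_y^2.
\]
The function $s$ is concave, nondecreasing, and homogeneous of degree one on $\R^m_{\ge0}$, and $s(y)=1/f_W(y)$ for $y>0$. For a prestress field $r$, the strain
\begin{equation}
e(y,r)=\underset{e\in\mathcal V}{\mathrm{argmin}}\ \|e\|_y^2+2\ang{r,e}
\label{oracle}
\end{equation}
is computed by one analysis at $y$ with $2n$ right-hand sides. By optimality, the stress $\sigma=y\,e(y,r)+r$ has the same inner product with every element of $\mathcal V$.

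We put $h=\omega\bar x$ and smooth each design variable by the increasing concave function
\[
\varphi_j(\zeta)=\zeta+3h_j\Big(2+\log\Big(1+\frac\zeta{3h_j}\Big)\Big),\qquad\zeta\ge0.
\]
The property we need is
\begin{equation}
1-\frac1{\varphi_j'(\zeta)}=\frac{3h_j}{\zeta+6h_j}\ge\frac{3h_j}{\varphi_j(\zeta)}.
\label{phi}
\end{equation}
Let $a_k=k(k+1)/2$ and $b_k=6\omega(1+\log(k+1))$. Algorithm \ref{a_acc} adds one layer of material at a time, and uses the stress in that layer as the prestress of the next analysis.

\begin{algorithm}[ht]
\caption{Accelerated method with smoothed design variables}
\label{a_acc}
\begin{algorithmic}[1]
\Statex \textbf{input:} $Z^0=0$, $y^0=\varphi(0)$, $r^0=0$
\For{$k=1,2,\dots$}
\State $\sigma^k=y^{k-1}e(y^{k-1},r^{k-1})+r^{k-1}$,
\State $z^k\in\mathrm{argmin}_{z\in S}\sum_j\|\sigma_j^k\|^2/\varphi_j(Z_j^{k-1}+kz_j)$,
\State $Z^k=Z^{k-1}+kz^k$, $y^k=\varphi(Z^k)$,
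\State $r^k=\frac k{k+1}(1-y^{k-1}/y^k)\sigma^k$,
\State $x^k=(Z^k+b_k\bar x)/(a_k+b_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each $x^k$ is a positive convex combination of points of $S$. Since $Z^k\le a_kh$ and $1+a_k/3\le(k+1)^2$, we have
\begin{equation}
0<y^k\le Z^k+b_k\bar x=(a_k+b_k)x^k.
\label{dom}
\end{equation}
Thus the analyzed designs are positive. They are also feasible after scaling if $S$ is closed under decreasing the coordinates, as in Section 3 with $x_{\min}=0$.

Fix a positive $x\in S$ and let $q=x\,e(x,0)$. Then $\|q\|_{1/x}^2=s(x)$, and $\ang{q,e}=s(x)$ for all $e\in\mathcal V$. The Lyapunov function is
\[
\mathcal F_k=a_ks(x)-s(y^k)+\|r^k-(k+1)q\|_{1/y^k}^2.
\]

\begin{lmm}\label{l_acc}
For $k=1,2,\dots$, we have $\mathcal F_k\le\mathcal F_{k-1}$.
\end{lmm}
\begin{proof}
Write $y=y^{k-1}$, $y'=y^k$, $r=r^{k-1}$, $e=e(y,r)$, and $\sigma=\sigma^k$. Define $v=y'-y$, $\hat e=\sigma/y'$, and $\rho=v\hat e$. Then $\rho-r=y(e-\hat e)$ and $r^k=k\rho/(k+1)$.

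For every $e'\in\mathcal V$, we have $\|e'\|_{y'}^2\ge2\ang{\sigma,e'}-\|\sigma\|_{1/y'}^2$ and $\ang{\sigma,e'}=\ang{\sigma,e}$. Together with $s(y)\le\|e\|_y^2$, this gives
\begin{align}
s(y')-s(y)&\ge2\ang{\sigma,e}-\|e\|_y^2-\|\sigma\|_{1/y'}^2\notag\\
&=\|\sigma\|_{1/y}^2-\|\sigma\|_{1/y'}^2-\|r\|_{1/y}^2\notag\\
&=\|\hat e\|_v^2+\|\rho\|_{1/y}^2-\|r\|_{1/y}^2.\label{gain}
\end{align}
With $\varphi_j'=\varphi_j'(Z_j^k)$, we next obtain
\begin{align*}
\|\hat e\|_v^2&\ge k\sum_j\varphi_j'z_j^k\|\hat e_j\|^2\ge k\sum_j\varphi_j'x_j\|\hat e_j\|^2\\
&\ge2k\ang{q,\hat e}-k\sum_j\frac{\|q_j\|^2}{\varphi_j'x_j}\\
&\ge2k\ang{q,\hat e}-ks(x)+3k\|q\|_{1/y'}^2\\
&=ks(x)-2k\ang{q,(\rho-r)/y}+3k\|q\|_{1/y'}^2.
\end{align*}
The first relation follows by the concavity of $\varphi_j$, the second by the optimality of $z^k$, and the third by completing the square. The fourth uses \eqref{phi} and $x\le h$, and the fifth uses $\ang{q,e}=s(x)$. Substituting into \eqref{gain} yields
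\[
s(y')-s(y)\ge ks(x)+\|\rho-kq\|_{1/y}^2-\|r-kq\|_{1/y}^2+3k\|q\|_{1/y'}^2.
\]
Finally, $y\le y'$ and $3k\ge2k+1$ imply
\[
\|\rho-kq\|_{1/y}^2+3k\|q\|_{1/y'}^2\ge\Big\|\frac k{k+1}\rho-(k+1)q\Big\|_{1/y'}^2.\qedhere
\]
\end{proof}

\begin{thm}\label{t_acc}
Under Assumption \ref{asm}, for $k=1,2,\dots$, Algorithm \ref{a_acc} satisfies
\[
f_W(x^k)\le\Big(1+\frac{12\,\omega\,(1+\log(k+1))}{k(k+1)}\Big)f_W^*.
\]
\end{thm}
\begin{proof}
Since $y^0=6h\ge6x$, we have $\mathcal F_0\le s(x)/6-6s(x)<0$. Lemma \ref{l_acc} and \eqref{dom} then give $a_ks(x)\le s(y^k)\le(a_k+b_k)s(x^k)$. This holds for every positive $x\in S$.
\end{proof}

For $n=1$ this solves \eqref{p}. For larger $n$, we apply the center-of-gravity method to $W$.

\begin{crl}\label{c_rob}
Under Assumption \ref{asm}, an $\eps$-optimal solution of \eqref{p} can be found using
\[
O\Big(n^2\log\frac1\eps\cdot\sqrt{\frac\omega\eps\log\frac\omega\eps}\,\Big)
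\]
analyses.
\end{crl}
\begin{proof}
Let $n\ge2$ and $\bar n=\dim\Delta<n^2$. Start from $\Delta_0=\Delta$. In round $i$, let $W_i$ be the centroid of $\Delta_{i-1}$. Algorithm \ref{a_acc} gives a positive $x^{(i)}\in S$ whose matrix $A_i=A(x^{(i)})$ satisfies $\ang{W_i,A_i}\le(1+\eps)f_{W_i}^*\le(1+\eps)f^*$. If $A_i$ is a multiple of $I$, we are done. Otherwise, put
\[
\Delta_i=\{W\in\Delta_{i-1}:\ang{W,A_i}\ge\ang{W_i,A_i}\}.
\]
By Gr\"unbaum's theorem \cite{grunbaum60}, a hyperplane through the centroid of a convex body leaves at most the fraction $1-1/\mathrm e$ of the volume on either side. So after $H>3\bar n\log(1/\eps)$ rounds, $\Delta_H$ has less than $\eps^{\bar n}$ times the volume of $\Delta$.

Let $W^\circ$ maximize $\min_{i\le H}\ang{W,A_i}$ over $\Delta$, with value $\phi$. The set $(1-\eps)W^\circ+\eps\Delta$ is not contained in $\Delta_H$. Hence, for one of its points $W$ and some $i$,
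\[
(1-\eps)\phi\le\ang{W,A_i}<\ang{W_i,A_i}\le(1+\eps)f^*.
\]
By the minimax theorem, $\phi=\lambda_1(\sum_i\theta_iA_i)$ for some convex weights $\theta_i$. The map $A$ is convex in the semidefinite order, since $w^\tp A(x)w=\max_u\{2w^\tp Q^\tp u-u^\tp K(x)u\}$. Therefore $f(\sum_i\theta_ix^{(i)})\le\phi\le(1+4\eps)f^*$, and we replace $\eps$ by $\eps/4$.
\end{proof}

\section{Lower bound}

Let $n=1$, $2\le\omega\le m$, and
\[
S=\Big\{x:0\le x_j\le\frac\omega m,\ \sum_jx_j\le1\Big\},\qquad\bar x_j=\frac1m.
\]
For $\omega=m$, this is the feasible set of the truss problem with $x_{\min}=0$, after scaling the variables. A \emph{black-box method} knows $S$, $p$, and $d$, but not the matrices $B_j$. In each query, it chooses any $y>0$ and any prestress $r$, and receives the strain $e(y,r)$ of \eqref{oracle}. A query with $r=0$ gives $f(y)$ and $\nabla f(y)$. Algorithm \ref{a_mono} with option (a) and Algorithm \ref{a_acc} are both black-box methods, with one query per analysis.

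\begin{thm}\label{t_low}
Let $N=k+1$, $m\ge256N^2$, $d=N$, and $p=2N+1$. For every deterministic black-box method that outputs a positive $x\in S$ after $k$ queries, there is an instance satisfying Assumption \ref{asm} on which
\[
f(x)\ge\Big(1+\frac1{46}\min\Big\{\frac m{N^3},\frac\omega{N^2}\Big\}\Big)f^*.
\]
\end{thm}
\begin{proof}
We use a resisting oracle \cite{ny83}, and treat the output as an $N$th query with $y^N=x$ and $r^N=0$. Put
\[
P=\{1,\dots,\lfloor m/2\rfloor\},\qquad R=\lceil\sqrt m\,\rceil,\qquad\eta=\frac m{23N^3},\qquad\alpha=\frac{16N\eta}{15}.
\]
Then $20N\alpha^2/m\le\eta$. We write $|y|_P=\sum_{j\in P}y_j$. The first coordinate of each block is called \emph{axial}, and the other $2N$ are \emph{transverse}. Axial fields are identified with vectors in $\R^m$.

Let $b$ be the axial field with entries $1$ on $P$ and $\sqrt{1+\eta}$ elsewhere. We will choose axial fields $\xi^t$ and transverse fields $\gamma^t$, all supported on $P$. The instance is $Q=\mathbf 1_1/\alpha$ and
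\[
(B_ju)_j=\frac{u_1}\alpha b+\sum_{t=1}^N\big((u_t-u_{t+1})\xi^t+(u_t+u_{t+1})\gamma^t\big),\qquad u_{N+1}:=0.
\]
Thus $\mathcal V$ is given by $u_1=\alpha$. Let $\mathcal V_t$ be its subset with $u_{t+1}=\dots=u_N=0$, which involves only $\xi^i$ and $\gamma^i$ with $i\le t$. After the $t$th query $(y^t,r^t)$, we choose $\xi^t$ and $\gamma^t$. We then answer with the minimizer $e^t$ of the objective in \eqref{oracle} over $\mathcal V_t$, and put $\sigma^t=y^te^t+r^t$.

\emph{Choice of $\xi^t$.} We want $\xi^t$ to be orthogonal to the $2t$ fields
\[
y^tb,\qquad r^t,\qquad y^t\xi^i\ \ (i<t),\qquad\sigma^i\ \ (i<t).
\]
Let $\beta_j\in\R^{2t}$ list their axial entries at element $j$. Start from the indices in $P\setminus\{j_1,\dots,j_{t-1}\}$, where $j_i$ was selected at step $i$. Repeat the following $R$ times: remove a set of indices whose vectors $\beta_j$ form a basis of maximum volume for the span of the vectors still present. By Cramer's rule, each surviving vector is a combination of each removed basis with coefficients in $[-1,1]$.

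At least $\lfloor m/2\rfloor-N-2NR\ge m/4$ indices survive. One of them, $j_t$, has $y_{j_t}^t\le4|y^t|_P/m$. Averaging its $R$ representations, we get $\beta_{j_t}=\sum_jw_j^t\beta_j$, where $w^t$ is supported on the removed indices and $|w_j^t|\le1/R$. We set $\xi^t=\mathbf 1_{j_t}-w^t$. It has the required orthogonality, and
\begin{equation}
0<\|\xi^t\|_{y^t}^2\le\Big(\frac4m+\frac1{R^2}\Big)|y^t|_P\le\frac5m|y^t|_P.
\label{xi}
\end{equation}

\emph{Choice of $\gamma^t$.} For each $j\in P$, choose a transverse vector $\gamma_j^t$ orthogonal to $\gamma_j^i$ for $i<t$ and to $r_j^i$ for $i\le t$. These are fewer than $2N$ conditions. Give all these vectors the same norm, chosen so that $\|\gamma^t\|_{y^t}=\|\xi^t\|_{y^t}$. By \eqref{xi}, $0<\|\gamma_j^t\|^2\le5/m$.

\emph{Consistency.} The orthogonality relations give
\[
\ang{\sigma^t,\gamma^t-\xi^t}=u_t\big(\|\gamma^t\|_{y^t}^2-\|\xi^t\|_{y^t}^2\big)=0,
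\]
where $u$ is the displacement belonging to $e^t$. They also give $\ang{\sigma^t,\xi^i}=\ang{\sigma^t,\gamma^i}=0$ for all $i>t$. Hence $\sigma^t$ is orthogonal to the directions of $u_{t+1},\dots,u_N$ as well as to those of $u_2,\dots,u_t$. So $e^t=e(y^t,r^t)$ in the final instance. Assumption \ref{asm} holds: each $B_j$ is nonzero, and a zero strain forces $u_1=0$ through the elements outside $P$, and then $u=0$ through the fields $\gamma^t$.

\emph{The output.} Taking $u_1=\dots=u_N=\alpha$ gives the strain $b+\alpha(\xi^N+\gamma^N+2\sum_{t<N}\gamma^t)$. Its summands are mutually orthogonal with respect to the weights $x=y^N$. Therefore
\begin{equation}
s(x)\le\|b\|_x^2+\frac{20N\alpha^2}m|x|_P\le1+\eta.
\label{out}
\end{equation}

\emph{A better design.} Consider the linear system $\zeta_t-\sum_iw_{j_i}^t\zeta_i=1$ for $t=1,\dots,N$. Since $\sum_i|w_{j_i}^t|\le N/R\le1/16$, it has a solution with $|\zeta_t-1|\le1/15$. Let $z=\kappa\sum_t\zeta_t\mathbf 1_{j_t}$, where $\kappa=1/\sum_t\zeta_t\ge15/(16N)$. Then $z$ is a probability vector with $z_j\le2/N$, and $\ang{z,\xi^t}=\kappa$ for all $t$. So for every strain in $\mathcal V$, the $z$-weighted mean of the axial entries is
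\[
1+\kappa\sum_t(u_t-u_{t+1})=1+\kappa\alpha\ge1+\eta.
\]
By Jensen's inequality, $s(z)\ge(1+\eta)^2$.

The uniform probability vector $z'$ on the complement of $P$ has $z'_j\le2/m$ and $s(z')=1+\eta$. With $\theta=\min\{1,\omega N/(2m)\}$, the design $\theta z+(1-\theta)z'$ belongs to $S$. By concavity, its stiffness is at least $(1+\eta)(1+\theta\eta)$. Mixing it with a vanishing multiple of $\bar x$ shows that $1/f^*$ is at least this large. Together with \eqref{out}, we obtain $f(x)/f^*\ge1+\theta\eta$, which proves the claim.
\end{proof}

\begin{rmk}
Let $\Gamma=\min\{(m/\eps)^{1/3},(\omega/\eps)^{1/2}\}$ and suppose that $\Gamma\le\sqrt m$. By Theorem \ref{t_low}, a deterministic black-box method needs at least $\Gamma/16-1$ queries to be $\eps$-optimal on this $S$. By Theorems \ref{t_main} and \ref{t_acc}, $\tO(\Gamma)$ queries suffice, because $(m/\eps)^{1/3}\le\sqrt m$ implies $1/\eps\le(m/\eps)^{1/3}$. Hence the complexity for one load is $\Gamma$ up to logarithmic factors.
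\end{rmk}

\begin{rmk}
The hard instances have element matrices of high rank, and we do not claim that they are realizable as trusses. Theorem \ref{t_low} does not cover randomized methods, or methods that receive leverage scores as option (b) does. We do not know whether the dependence on $n$ in Theorem \ref{t_main} and Corollary \ref{c_rob} is necessary. The methods have not been tested numerically.
\end{rmk}

\end{document}
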